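# A Short Proof of Near-optimal Policy Identification in Active Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a simulator can be started from any state, it is natural to ask for a policy that is near-optimal from every state. Li et al. (2023) proved that their kernelized algorithm AE-LSVI finds such a policy. Their proof imports a concentration bound that is uniform over a class of value functions, and then decomposes the regret along trajectories. We give a self-contained proof that needs neither step. In AE-LSVI, the samples taken at one step of the horizon never influence the later steps, so each regression target can be treated as a fixed function. Moreover, the pessimistic estimates are lower bounds on the value of the reported policy itself. The argument recovers the original theorem, improves its error bound by a factor $(H+1)/2$, and removes the covering number from the exploration parameter.

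## 1 Introduction

Reinforcement learning (RL) agents are often trained in expensive simulators and later deployed from states that were not known in advance. For this setting, Li et al. (2023) proposed AE-LSVI, a form of least-squares value iteration (LSVI) that queries the state where its optimistic and pessimistic values differ most. Their main result (Theorem 4.2) bounds the suboptimality of the reported policy uniformly over the state space.

Most of the difficulty in their proof lies in a confidence lemma taken from the online analysis of Yang et al. (2020). In online RL, the state observed at step $h$ becomes the input at step $h+1$. The value estimate at step $h+1$ therefore depends on the samples at which it is later evaluated. This dependence is handled by covering the class of all value functions the algorithm might produce.

In AE-LSVI this dependence is absent, because the algorithm chooses its own state at step $h+1$. One could collect all the data for step $H$, then all the data for step $H-1$, and so on, without changing the law of the run. The queries within a step remain adaptive, but all regression targets for that step are known before its first sample is drawn.

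**Contributions** We use this observation to prove the theorem of Li et al. (2023) from first principles. The confidence lemma reduces to ridge regression with a fixed target, for which we need only the Sherman–Morrison formula and Hoeffding's lemma. A single backward induction then replaces both their optimism lemma and their regret decomposition. The algorithm and the structural assumption are unchanged, and the resulting bound is stronger.

## 2 Problem Statement

Let $(\mathcal S,\mathcal A,H,(\mathbb P_h)_{h\in[H]},(r_h)_{h\in[H]})$ be an episodic MDP with deterministic rewards in $[0,1]$. Write $\mathcal X=\mathcal S\times\mathcal A$. All functions and selection rules are taken to be measurable. For bounded $V:\mathcal S\to\mathbb R$, define

$$
(\mathbb P_hV)(x)=\mathbb E_{s'\sim\mathbb P_h(\cdot|x)}[V(s')],\qquad \mathcal T_hV=r_h+\mathbb P_hV .
$$

The operator $\mathcal T_h$ is monotone, and $\mathcal T_hV-\mathcal T_hV'\le\sup(V-V')$. The optimal value and the value of a deterministic policy $\pi$ satisfy $V^*_{H+1}=V^\pi_{H+1}=0$ and

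$$
V_h^*(s)=\max_a\,(\mathcal T_hV^*_{h+1})(s,a),\qquad V_h^\pi(s)=(\mathcal T_hV^\pi_{h+1})(s,\pi_h(s)).
$$

The learner has access to a generative model. In episode $t\in[T]$ and step $h\in[H]$, it picks any $x_h^t=(s_h^t,a_h^t)$. It receives $r_h(x_h^t)$ and a fresh sample $s'_{h,t}\sim\mathbb P_h(\cdot|x_h^t)$. Its aim is to report a policy $\hat\pi$ for which $\|V_1^*-V_1^{\hat\pi}\|_{\ell^\infty(\mathcal S)}$ is small.

## 3 AE-LSVI Algorithm

We recall the algorithm of Li et al. (2023). Its inputs are a kernel $k$ on $\mathcal X$ with reproducing kernel Hilbert space $\mathcal H$, a regularizer $\lambda\ge1$, and a parameter $\beta>0$.

Let $K_h^t=[k(x_h^i,x_h^j)]_{i,j<t}$ and $k_h^t(x)=[k(x_h^i,x)]_{i<t}$. The ridge estimate of $\mathcal T_hV$ and its uncertainty are

$$
\begin{aligned}
(\hat{\mathcal T}_h^tV)(x)&=k_h^t(x)^\top(K_h^t+\lambda I)^{-1}\big[r_h(x_h^i)+V(s'_{h,i})\big]_{i<t},\\
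\sigma_h^t(x)&=\lambda^{-1/2}\big(k(x,x)-k_h^t(x)^\top(K_h^t+\lambda I)^{-1}k_h^t(x)\big)^{1/2}.
\end{aligned}\tag{1}
$$

Episode $t$ starts from $\overline V_{H+1}^t=\underline V_{H+1}^t=0$ and computes, for $h=H,\dots,1$,

$$
\begin{aligned}
\overline Q_h^t&=\big[\hat{\mathcal T}_h^t\overline V_{h+1}^t+\beta\sigma_h^t\big]_0^{H-h+1},&\qquad \overline V_h^t&=\max_a\overline Q_h^t(\cdot,a),\\
\underline Q_h^t&=\big[\hat{\mathcal T}_h^t\underline V_{h+1}^t-\beta\sigma_h^t\big]_0^{H-h+1},&\qquad \underline V_h^t&=\max_a\underline Q_h^t(\cdot,a),
\end{aligned}\tag{2}
$$

where $[\,\cdot\,]_0^c$ is truncation to $[0,c]$. For each $h$ it then queries

$$
s_h^t\in\arg\max_s\big(\overline V_h^t-\underline V_h^t\big)(s),\qquad a_h^t\in\arg\max_a\overline Q_h^t(s_h^t,a).\tag{3}
$$

After $T$ episodes it reports

$$
\hat\pi_h(s)\in\arg\max_a\max_{t\in[T]}\underline Q_h^t(s,a).\tag{4}
$$

We read (3) in the usual way: a fixed, possibly randomized, routine returns a maximizer of the function it is given. The routine may also use any data from steps $h,\dots,H$ of earlier episodes. For completeness, Appendix A.3 shows that the original guarantee also holds if ties are deliberately resolved using data from steps before $h$. Nothing else depends on that appendix.

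## 4 Theoretical Results

We work under the assumption of Li et al. (2023), which is due to Yang et al. (2020). We state it equivalently in terms of $V=\max_aQ(\cdot,a)$.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact, and $k$ is continuous and bounded by $1$. There is $B_Q>0$ such that $\|\mathcal T_hV\|_{\mathcal H}\le B_QH$ for all $h\in[H]$ and all $V:\mathcal S\to[0,H]$.

The maximum information gain is

$$
\Gamma=\Gamma_k(T,\lambda)=\sup_{|D|\le T}\tfrac12\ln\det(I+\lambda^{-1}K_{D,D}),
$$

where $K_{D,D}$ is the Gram matrix of a collection $D$ of points of $\mathcal X$. As is customary, points may repeat. For $\delta\in(0,1)$, put

$$
\beta_T(\delta)=H\sqrt{\lambda B_Q^2+3\Gamma+\tfrac12\ln(2TH/\delta)} .
$$

**Lemma 4.1.** Let Assumption 1 hold, and let $\lambda\ge1$ and $\beta\ge\beta_T(\delta)$. With probability at least $1-\delta$, for all $t\in[T]$ and $h\in[H]$, everywhere on $\mathcal X$,

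$$
0\le\overline Q_h^t-\mathcal T_h\overline V_{h+1}^t\le2\beta\sigma_h^t,\qquad
0\le\mathcal T_h\underline V_{h+1}^t-\underline Q_h^t\le2\beta\sigma_h^t.\tag{5}
$$

The main theorem is a deterministic consequence of (5). Both results are proved in Appendix A.2.

**Theorem 4.2.** Under the conditions of Lemma 4.1, with probability at least $1-\delta$,

$$
\|V_1^*-V_1^{\hat\pi}\|_{\ell^\infty(\mathcal S)}\le4\sqrt3\,\beta H\sqrt{\Gamma/T}.\tag{6}
$$

In particular, $\hat\pi$ is $\epsilon$-optimal from every state once $T\ge48\beta^2H^2\Gamma/\epsilon^2$.

To recover the original statement, we recall its choice of $\beta$. Let $\sigma_D$ be the uncertainty in (1) for a design $D$. Let $N_h(b)$ be the $\ell^\infty$-covering number, at scale $H/T$, of

$$
\mathcal Q_h(b)=\Big\{[f\pm c\,\sigma_D]_0^{H-h+1}:\ \|f\|_{\mathcal H}\le2H\sqrt\Gamma,\ c\in[0,b],\ |D|\le T\Big\}.
$$

Li et al. take $\lambda=1+1/T$ and $\beta=b_T$, the smallest positive number satisfying, for all $h$,

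$$
8\Gamma+8\ln N_h(b_T)+16\ln(2TH)+22+2\lambda B_Q^2\le(b_T/H)^2.\tag{7}
$$

**Corollary 4.3** (Li et al., 2023, Theorem 4.2). Let Assumption 1 hold, and let $\lambda=1+1/T$ and $\beta=b_T$. With probability at least $1-(2T^2H^2)^{-1}$,

$$
\|V_1^*-V_1^{\hat\pi}\|_{\ell^\infty(\mathcal S)}\le2\sqrt3\,\beta H(H+1)\sqrt{\Gamma/T}.
$$

Hence $O(\beta^2H^4\Gamma/\epsilon^2)$ episodes, or $O(\beta^2H^5\Gamma/\epsilon^2)$ samples, suffice for accuracy $\epsilon$.

*Proof.* For $\delta=(2T^2H^2)^{-1}$ we have $\frac12\ln(2TH/\delta)\le\frac32\ln(2TH)$. So (7) gives $b_T\ge\beta_T(\delta)$. Apply Theorem 4.2 and use $2\le H+1$. ∎

With the smaller choice $\beta=\beta_T(\delta)$, Theorem 4.2 involves no covering number. Consider a linear kernel with $d$ features, $\lambda=1$ and $B_Q^2=O(d)$, so that $\Gamma=\tilde O(d)$. The theorem then gives $\tilde O(d^2H^5/\epsilon^2)$ samples, compared with $\tilde O(d^3H^7/\epsilon^2)$ in Li et al. (2023). The extra factor of $d$ that they note relative to D-optimal design therefore comes from the analysis, and not from the sampling rule.

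## 5 Related Work

The closest work is Li et al. (2023). We keep their recursion for the gap between the optimistic and pessimistic values, which appears as (11) below. We dispense with their regret decomposition (their Lemma A.3) and with the uniform concentration result they cite (Yang et al., 2020, Lemma 5.2). The latter extends the covering argument of Jin et al. (2020) to kernels.

It is known that independence can make covering unnecessary. Jin et al. (2021) arrange it in offline RL by splitting the data across steps. With a generative model, Agarwal et al. (2019, Chapter 3), Yeh et al. (2023) and Kayal et al. (2025) use designs that do not depend on the observed transitions. The last two obtain sharper rates in $\epsilon$ than (6) for kernels with polynomial eigendecay, using different algorithms. Our observation is that the adaptive rule (3) already has the required independence across steps. We are not aware of an earlier use of this fact.

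The remaining ingredients are standard, and we prove them only to keep the argument self-contained. Bounding the value of a greedy policy from below by a pessimistic estimate is the monotonicity technique of Sidford et al. (2018a,b). Related arguments appear in Dann et al. (2019) and Jin et al. (2021). Lemma A.1 is the potential bound of Srinivas et al. (2010). Lemma A.2 is a self-normalized bound of the type given by Abbasi-Yadkori et al. (2011) and Abbasi-Yadkori (2012). We prove it through the one-step recursion of Dani et al. (2008).

## 6 Conclusion

The guarantee for AE-LSVI follows from two features of the algorithm: information passes only from later steps to earlier ones, and the reported policy earns at least its pessimistic value. Using them shortens the proof and improves the bound. We do not claim that the resulting dependence on $H$ or $\Gamma$ is optimal.

## References

- Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta, 2012.
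- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- A. Agarwal, N. Jiang, S. Kakade, and W. Sun. *Reinforcement Learning: Theory and Algorithms.* Monograph, 2019.
- V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- C. Dann, L. Li, W. Wei, and E. Brunskill. Policy certificates: Towards accountable reinforcement learning. *ICML*, 2019.
- C. Jin, Z. Yang, Z. Wang, and M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- Y. Jin, Z. Yang, and Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021. Extended version: arXiv:2012.15085, Section 4.4.2.
- A. Kayal, S. Vakili, L. Toni, and A. Bernacchia. Near-optimal sample complexity in reward-free kernel-based reinforcement learning. *AISTATS*, 2025.
- X. Li, V. Mehta, J. Kirschner, I. Char, W. Neiswanger, J. Schneider, A. Krause, and I. Bogunovic. Near-optimal policy identification in active reinforcement learning. *ICLR*, 2023. arXiv:2212.09510.
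- A. Sidford, M. Wang, X. Wu, and Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*, 2018a.
- A. Sidford, M. Wang, X. Wu, L. Yang, and Y. Ye. Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492, 2018b.
- N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.
- Z. Yang, C. Jin, Z. Wang, M. Wang, and M. Jordan. On function approximation in reinforcement learning: Optimism in the face of large state spaces. arXiv:2011.04622, 2020.
- S.-Y. Yeh, F.-C. Chang, C.-W. Yueh, P.-Y. Wu, A. Bernacchia, and S. Vakili. Sample complexity of kernel-based Q-learning. *AISTATS*, 2023.

## A Appendix

### A.1 Auxiliary Results

Throughout this subsection we fix $h$ and drop it from the data, writing $x_i$, $s_i'$, $K_t$ and $\sigma_t$. Let $\phi(x)=k(x,\cdot)$ and $\phi_i=\phi(x_i)$. Define

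$$
\Phi_tg=(g(x_i))_{i<t},\qquad \Lambda_t=\lambda I+\Phi_t^*\Phi_t=\lambda I+\sum_{i<t}\phi_i\otimes\phi_i ,
$$

and write $\|g\|_A^2=\langle g,Ag\rangle_{\mathcal H}$. Since $K_t=\Phi_t\Phi_t^*$, we have $\Lambda_t^{-1}\Phi_t^*=\Phi_t^*(K_t+\lambda I)^{-1}$. This turns (1) into the familiar expressions

$$
\hat{\mathcal T}_h^tV=\Lambda_t^{-1}\sum_{i<t}\big(r_h(x_i)+V(s_i')\big)\phi_i,\qquad \sigma_t(x)=\|\phi(x)\|_{\Lambda_t^{-1}}.
$$

Define the regression error $E_h^t(V)=\|\hat{\mathcal T}_h^tV-\mathcal T_hV\|_{\Lambda_t}$. By Cauchy–Schwarz,

$$
|\hat{\mathcal T}_h^tV-\mathcal T_hV|\le E_h^t(V)\,\sigma_h^t\quad\text{on }\mathcal X.\tag{8}
$$

**Lemma A.1.** For any sequence of queries, the numbers $w_t=\sigma_t(x_t)^2$ satisfy $\sum_{t\le T}w_t\le3\Gamma$.

*Proof.* Taking a Schur complement gives $\det(I+K_{t+1}/\lambda)=(1+w_t)\det(I+K_t/\lambda)$. Hence $\sum_{t\le T}\ln(1+w_t)\le2\Gamma$. Finally, $w_t\le1/\lambda\le1$, and $w\le\frac32\ln(1+w)$ on $[0,1]$. ∎

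**Lemma A.2** (Fixed target). Let $(\mathcal F_i)_{i\ge0}$ be a filtration. Suppose that $x_i$ is $\mathcal F_{i-1}$-measurable, and that $s_i'$ is $\mathcal F_i$-measurable with law $\mathbb P_h(\cdot|x_i)$ given $\mathcal F_{i-1}$. Let $V:\mathcal S\to[0,H]$ be $\mathcal F_0$-measurable. Then for each $t\in[T]$ and $p\in(0,1)$, with probability at least $1-p$,

$$
E_h^t(V)^2\le H^2\big(\lambda B_Q^2+3\Gamma+\tfrac12\ln(1/p)\big).
$$

*Proof.* Put $\varepsilon_i=V(s_i')-(\mathbb P_hV)(x_i)$ and

$$
S_i=\Lambda_i(\hat{\mathcal T}_h^iV-\mathcal T_hV)=-\lambda\mathcal T_hV+\sum_{j<i}\varepsilon_j\phi_j .\tag{9}
$$

Let $Z_i=E_h^i(V)^2=\|S_i\|^2_{\Lambda_i^{-1}}$. Assumption 1 gives $Z_1=\lambda\|\mathcal T_hV\|_{\mathcal H}^2\le\lambda B_Q^2H^2$.

Set $m_i=\langle\phi_i,\Lambda_i^{-1}S_i\rangle$ and $u_i=m_i/(1+w_i)$, both of which are $\mathcal F_{i-1}$-measurable. The Sherman–Morrison formula for $\Lambda_{i+1}=\Lambda_i+\phi_i\otimes\phi_i$ gives

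$$
\begin{aligned}
Z_{i+1}-Z_i&=2m_i\varepsilon_i+w_i\varepsilon_i^2-\frac{(m_i+w_i\varepsilon_i)^2}{1+w_i}\\
&=\frac{2m_i\varepsilon_i-m_i^2+w_i\varepsilon_i^2}{1+w_i}\ \le\ (2u_i\varepsilon_i-u_i^2)+H^2w_i .
\end{aligned}
$$

Given $\mathcal F_{i-1}$, the variable $\varepsilon_i$ is centered and lies in an interval of length $H$. Hoeffding's lemma therefore gives $\mathbb E[e^{\theta\varepsilon_i}\mid\mathcal F_{i-1}]\le e^{\theta^2H^2/8}$. Taking $\theta=4u_i/H^2$ and conditioning successively,

$$
\mathbb E\exp\Big(\frac2{H^2}\sum_{i<t}(2u_i\varepsilon_i-u_i^2)\Big)\le1 .
$$

By Markov's inequality, $\sum_{i<t}(2u_i\varepsilon_i-u_i^2)\le\frac{H^2}2\ln(1/p)$ with probability at least $1-p$. Sum the increments of $Z_i$ and apply Lemma A.1. ∎

### A.2 Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* Realize the simulator as $s'_{h,t}=G_h(x_h^t,U_{h,t})$. Here the seeds $U_{h,t}$ are independent and uniform on $[0,1]$, and $G_h(x,U_{h,t})$ has law $\mathbb P_h(\cdot|x)$. Every Markov kernel into a Euclidean space has such a representation. We condition on any private randomness used to break ties.

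By (1)–(3), the estimates and queries at steps $\ge h$ in episode $t$ use only the data from steps $\ge h$ in episodes $<t$. Induction on $t$ therefore shows that

$$
\overline V_h^t,\ \underline V_h^t\text{ and }x_h^t\text{ are functions of }(U_{h',i}:h'\ge h,\ i<t).\tag{10}
$$

Fix $h$, and reveal all the seeds of the later steps first:

$$
\mathcal F_i=\sigma\big((U_{h',j})_{h'>h,\,j\le T},\ U_{h,1},\dots,U_{h,i}\big).
$$

By (10), every $\overline V_{h+1}^t$ and $\underline V_{h+1}^t$ is $\mathcal F_0$-measurable, and $x_h^i$ is $\mathcal F_{i-1}$-measurable. The seed $U_{h,i}$ is independent of $\mathcal F_{i-1}$. So Lemma A.2 applies to each of these targets.

Take $p=\delta/(2TH)$. By a union bound, with probability at least $1-\delta$,

$$
E_h^t(\overline V_{h+1}^t)\le\beta\quad\text{and}\quad E_h^t(\underline V_{h+1}^t)\le\beta\qquad\text{for all }h,t.
$$

By (8), this gives (5) for the estimates before truncation. The functions $\mathcal T_h\overline V_{h+1}^t$ and $\mathcal T_h\underline V_{h+1}^t$ take values in $[0,H-h+1]$, so truncation to that interval preserves (5). ∎

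*Proof of Theorem 4.2.* Assume (5). We first show, by backward induction on $h$, that

$$
\underline V_h^t\le V_h^{\hat\pi}\le V_h^*\le\overline V_h^t\qquad\text{for all }t\in[T].
$$

The middle inequality always holds, and at $h=H+1$ all four functions vanish. Suppose the claim holds at $h+1$. Then (5) and monotonicity give $\mathcal T_hV_{h+1}^*\le\overline Q_h^t$ and $\underline Q_h^t\le\mathcal T_hV_{h+1}^{\hat\pi}$ for all $t$. Maximizing the first inequality over actions gives $V_h^*\le\overline V_h^t$. The second, together with (4), gives

$$
V_h^{\hat\pi}(s)\ge\max_t\underline Q_h^t(s,\hat\pi_h(s))=\max_t\underline V_h^t(s).
$$

This completes the induction.

Next, let $g_h^t=\max_s(\overline V_h^t-\underline V_h^t)(s)$, so that $g_{H+1}^t=0$. By (3) and then (5),

$$
g_h^t\le(\overline Q_h^t-\underline Q_h^t)(x_h^t)\le4\beta\sigma_h^t(x_h^t)+g_{h+1}^t.\tag{11}
$$

The suboptimality of $\hat\pi$ is at most $g_1^t$ for every $t$. Average over $t$, unroll (11), and apply Cauchy–Schwarz with Lemma A.1:

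$$
\|V_1^*-V_1^{\hat\pi}\|_{\ell^\infty(\mathcal S)}\le\frac{4\beta}T\sum_{h=1}^H\sum_{t=1}^T\sigma_h^t(x_h^t)\le4\beta H\sqrt{3\Gamma/T}.\qquad∎
$$

### A.3 Ties resolved using earlier steps

The proof for the algorithm of Section 3 is now complete. A rule that uses data from steps before $h$ to choose among the maximizers in (3) could violate (10). We show that (6), and hence Corollary 4.3, still holds for any such rule when $\lambda=1+1/T$, $\beta=b_T$ and $\delta=(2T^2H^2)^{-1}$. This is the only place where the covering term in (7) is used.

**Reduction.** We may assume $H\ge2$, since otherwise there are no earlier steps. We may also assume $T>48\beta^2\Gamma$, since otherwise the right side of (6) is at least $H$.

Assumption 1 with $V\equiv H$ gives $k(x,x)\ge B_Q^{-2}$ for every $x$, and (7) gives $B_Q^{-2}\ge\lambda/\beta^2$. Repeating one point $T$ times then yields

$$
2\Gamma\ge\ln(1+T/\beta^2)>\ln(1+48\Gamma).
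$$

This forces $\Gamma>1/4$, so $T>12\beta^2$. By (7), $\beta^2>176$ and $\beta^2\ge8\lambda B_Q^2$. Hence $\sqrt T>45$ and $\sqrt\lambda B_Q<\sqrt T/9$.

**A net of fixed targets.** Let $N=N_1(\beta)$. The class $\mathcal Q_1(\beta)$ is equicontinuous, so the centers of its cover can be taken continuous. It contains every $H\sigma_D$, and the positive part $f_+$ of every $f$ with $\|f\|_{\mathcal H}\le H$. Writing $f=f_+-(-f)_+$ and rescaling, we see that

$$
\mathcal V_h=\Big\{\max_a\,[f\pm\beta\sigma_D]_0^{H-h}(\cdot,a):\ \|f\|_{\mathcal H}\le2\beta,\ |D|\le T\Big\}
$$

has a net of radius $\eta=5\beta/T$ consisting of at most $2N^3$ functions with values in $[0,H]$.

Apply Lemma A.2 to each of them, with $p=\delta/(2N^3TH)$ and with $\mathcal F_{i-1}$ the full history up to the choice of $x_h^i$. By (7), with probability at least $1-\delta$, we have $E_h^t(V')\le\beta/\sqrt2$ for all $h$, $t$ and all $V'$ in the net of $\mathcal V_h$.

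**From the net to the iterates.** Given $V\in\mathcal V_h$, choose $V'$ in the net such that $W=V-V'$ satisfies $\|W\|_\infty\le\eta$. Assumption 1, applied to $HW_+/\eta$ and $H(-W)_+/\eta$, gives $\|\mathbb P_hW\|_{\mathcal H}\le2B_Q\eta$. Replacing $V'$ by $V$ changes each $\varepsilon_j$ in (9) by at most $2\eta$. Since $\Phi_t\Lambda_t^{-1}\Phi_t^*\preceq I$,

$$
E_h^t(V)\le E_h^t(V')+2\eta\big(\sqrt\lambda B_Q+\sqrt T\big)\le\frac\beta{\sqrt2}+\frac\beta4<\beta .
$$

In particular, $\|\hat{\mathcal T}_h^tV\|_{\mathcal H}\le B_QH+\beta\le2\beta$ for all $V\in\mathcal V_h$. Backward induction from $\mathcal V_H=\{0\}$ now shows that $\overline V_{h+1}^t$ and $\underline V_{h+1}^t$ belong to $\mathcal V_h$ for all $h$ and $t$. Thus (5) holds, and the proof of Theorem 4.2 applies unchanged. ∎
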